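\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}

\begin{document}
\title{A Sharp Speed Bound for Model-Free Observers in Linear Quadratic Games with Bounded Cross Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-free observer turns the output-based linear quadratic regulator (LQR) problem into an equivalent state-based problem for a larger ancillary system. We ask whether this equivalence survives when $N$ agents with different nonnegative quadratic costs share the plant and measure its output and all inputs. In general it does not: the ancillary game can have linear feedback Nash equilibria that the plant does not have, and value iteration can converge to them. Our main result limits this effect. Suppose that the plant is controllable and observable, and that no agent weights another agent's input more than twice as heavily as its owner does. Then the decay rates of the observer modes used by any equilibrium add up to at most $\beta=\frac12\tr(R^{-1}B^TP^*B)$, where $P^*$ solves a single LQR problem whose weights dominate those of the agents. Hence an observer with decay rate greater than $\beta$ preserves the set of equilibria, as well as their local exponential stability under continuous-time value iteration. The number $\beta$ can be read from the learned LQR gain without a model, and the factor $\frac12$ cannot be reduced. A finite bound persists for cross-weight ratios below $(2N-1)/(N-1)$. For every larger ratio there is a game with spurious equilibria at every observer speed.
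\end{abstract}

\section{Introduction}

Adaptive dynamic programming computes optimal controllers from measured trajectories. For the continuous-time linear quadratic regulator (LQR), policy iteration was made data-driven in \cite{vrabie2009,jiang2012}, and value iteration (VI), which needs no stabilizing initial gain, in \cite{bian2016}. Related methods for nonzero-sum games were given in, for example, \cite{vamvoudakis2011}. These methods use the state of the plant.

When only the output is measured, \cite{rizvi2020,rizvi2023} replace the state by that of a model-free observer, that is, a bank of stable filters driven by the input and the output. Lin, Lin and Huang \cite{lin2025} regarded the filter state as the state of an ancillary system with a known input matrix. They proved that the LQR problem of this system has the same solution as that of the plant, for every stable choice of the filter poles. Other nonminimal realizations and reduced filters are studied in \cite{xie2026,li2026,chen2026}. Output-based learning has also been applied to zero-sum games \cite{rizvi2020b} and nonzero-sum games \cite{xie2025}, and \cite{lin2025} names multi-agent systems as the next target of the ancillary system approach.

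The equivalence in \cite{lin2025} rests on the uniqueness of the positive semidefinite solution of a Riccati equation. The coupled Riccati equations of a nonzero-sum game \cite{starr1969,engwerda2005} have no such uniqueness. Moreover, the observer remembers past inputs, and memory is known to change games. It produces additional Nash equilibria in linear quadratic games \cite{basar1976}, and it lets learning algorithms collude in repeated games \cite{calvano2020,askenazi2024}. Such equilibria are usually excluded by definition \cite{maskin2001}. They are excluded in \cite{bhaskar2013}, for games with sequential moves, by finite memory together with robustness to payoff perturbations. Neither remedy is available here, since the learner does not know which part of the filter state is the plant state. It is therefore natural to ask whether the observer can be designed so that the ancillary game is equivalent to the original one.

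In this paper, we show that the answer depends on the speed of the observer. We consider controllable and observable plants, nonnegative quadratic costs, and stabilizing linear feedback Nash equilibria. All agents measure the output and all inputs. As in \cite{lin2025}, the ancillary system describes the observer after its transient has vanished. The results are as follows.
\begin{enumerate}
\item Suppose that the weight which any agent puts on another agent's input is at most twice the owner's weight. Then the observer modes used by an equilibrium have total decay rate at most $\beta$, a number given by one LQR problem and independent of the observer. Every observer faster than $\beta$ yields exactly the equilibria of the plant (Theorem \ref{thm:main}).
\item Under the same conditions, continuous-time VI forgets the redundant filter states exponentially, from every positive semidefinite initial value. It has the same exponentially stable equilibria as state-based VI (Theorem \ref{thm:vi}).
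\item The bound cannot be improved by any constant factor. Let two agents share the input of any unstable single-input plant without imaginary poles. For a suitable observer and a small output weight, a single mode nearly attains the bound (Theorem \ref{thm:sharp}). For a first-order plant of this kind and a slow observer, VI converges from an open set of initial values to collusive equilibria that the plant does not have (Theorem \ref{thm:attract}).
\item With $N\ge2$ agents, a finite bound remains valid when the factor two is replaced by any $r<(2N-1)/(N-1)$, and fails for every $r>(2N-1)/(N-1)$ (Theorem \ref{thm:cross} and Proposition \ref{prop:cross}).
\end{enumerate}
We are not aware of an earlier bound on the filter modes that an equilibrium can use. The results compare two games. They do not assert that the plant game has an equilibrium or that VI always converges.

Section \ref{sec2} recalls the game and the ancillary system. Section \ref{sec3} proves the bounds and describes their data-driven use. Section \ref{sec4} gives three examples that establish the limits of the bounds, and Section \ref{sec5} concludes the paper. Two of the proofs are placed in Appendices \ref{app1} and \ref{app2}.

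\textbf{Notation.} $\mathbb{C}_-$ is the open left half-plane, and $\sigma(A)$ is the spectrum of $A$, counted with multiplicity. Inequalities between symmetric matrices refer to the semidefinite order. $\|\cdot\|$ is the Euclidean or induced norm, and $\col(\cdot)$ stacks its arguments vertically. For a monic polynomial $f$ of degree $l$, we write $f^\sharp(s)=(-1)^lf(-s)$.

\section{Preliminaries}\label{sec2}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i=1}^NB_iu_i=Ax+Bu,\qquad y=Cx,
\end{equation}
where $x\in\mathbb{R}^n$, $y\in\mathbb{R}^p$ and $u=\col(u_1,\dots,u_N)\in\mathbb{R}^m$. Agent $i$ chooses $u_i$ and pays
\begin{equation}\label{cost}
J_i=\int_0^\infty\Big(y^TQ_iy+\sum_{j=1}^Nu_j^TR_{ij}u_j\Big)dt,
\qquad Q_i\ge0,\quad R_{ij}\ge0,\quad R_{ii}>0.
\end{equation}
The matrices $R_{ij}$ with $i\ne j$ are called the cross weights. We use the following assumptions.

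\begin{assmp}\label{ass1}
$(A,B)$ is controllable and $(A,C)$ is observable.
\end{assmp}
\begin{assmp}\label{ass2}
$R_{ij}\le2R_{jj}$ for all $i\ne j$.
\end{assmp}

Assumption \ref{ass2} covers the usual case in which each agent pays only for its own input. Under it, we can fix $Q_y>0$ and $R=\operatorname{blockdiag}(R_1,\dots,R_N)$ such that
\begin{equation}\label{envelope}
Q_i\le Q_y,\qquad R_{ij}\le R_j\le2R_{jj},\qquad i,j=1,\dots,N.
\end{equation}
Let $Q=C^TQ_yC$, let $P^*>0$ be the stabilizing solution of
\begin{equation}\label{are}
A^TP^*+P^*A+Q-P^*BR^{-1}B^TP^*=0,
\end{equation}
and let $K^*=-R^{-1}B^TP^*$. Define
\begin{equation}\label{beta}
\beta=\tfrac12\tr(R^{-1}B^TP^*B).
\end{equation}
Thus $2\beta=\tr A-\tr(A+BK^*)$ is the total leftward shift of the poles produced by this LQR. Standard facts about a single Riccati equation can be found in \cite{kucera1973}.

\subsection{State-Based Equilibria and Value Iteration}

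A gain $K=\col(K_1,\dots,K_N)$ is called an \emph{equilibrium} if $A+BK$ is Hurwitz and no agent can lower its cost, from any initial state, by a stabilizing change of its own gain. For a tuple $P=(P_1,\dots,P_N)$ of symmetric matrices, put
\begin{align}
K_i&=-R_{ii}^{-1}B_i^TP_i,\qquad A_c=A+BK,\label{gain}\\
\mathcal{R}_i(P)&=A_c^TP_i+P_iA_c+C^TQ_iC+\sum_{j=1}^NK_j^TR_{ij}K_j.\label{ric}
\end{align}
The equilibria are exactly the gains \eqref{gain} for which $A_c$ is Hurwitz and $\mathcal{R}_i(P)=0$ for all $i$ \cite[Chap.~8]{engwerda2005}. In that case $J_i=x(0)^TP_ix(0)$, so $P_i\ge0$, and we also call $P$ an equilibrium.

We study VI in its continuous-time form
\begin{equation}\label{flow}
\frac{dP_i}{d\tau}=\mathcal{R}_i(P),\qquad i=1,\dots,N,
\end{equation}
which we call the VI flow. For $N=1$, this is the equation that the algorithm of \cite{bian2016} discretizes. The corresponding recursion for discrete-time games is studied in \cite{salizzoni2025}.

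\subsection{The Model-Free Observer and the Ancillary System}

Choose a monic Hurwitz polynomial $\Lambda$ of degree $n$, and let $(\mathcal{A},b)$ be the controllable companion pair with characteristic polynomial $\Lambda$. The observer of \cite{rizvi2020} is
\begin{equation}\label{filter}
\dot\zeta^k=\mathcal{A}\zeta^k+bw_k,\qquad k=1,\dots,m+p,
\end{equation}
where $w_k$ is the $k$th entry of $\col(u,y)$. With $\zeta=\col(\zeta^1,\dots,\zeta^{m+p})$, it reads $\dot\zeta=(I\otimes\mathcal{A})\zeta+B_\zeta u+B_yy$, where $B_\zeta$ and $B_y$ are known. The following facts are taken from \cite[Secs.~II-D and III-A]{lin2025}.

\begin{lem}\label{lem:source}
Under Assumption \ref{ass1}, let $L$ satisfy $\det(sI-A+LC)=\Lambda(s)$. There is a matrix $M$ of full row rank such that $e=M\zeta-x$ obeys $\dot e=(A-LC)e$ for every input. Moreover, $A_\zeta=I\otimes\mathcal{A}+B_yCM$ satisfies
\begin{equation}\label{intertwine}
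MA_\zeta=AM,\qquad MB_\zeta=B.
\end{equation}
\end{lem}

On the attracting invariant subspace $e=0$, the observer is described exactly by the ancillary system
\begin{equation}\label{anc}
\dot\zeta=A_\zeta\zeta+B_\zeta u=A_\zeta\zeta+\sum_{i=1}^NB_{\zeta i}u_i,\qquad y=CM\zeta.
\end{equation}
Only the following properties of \eqref{anc} are needed for our bounds.

\begin{defn}
A system of the form \eqref{anc} is a \emph{stable extension} of \eqref{plant} if $M$ has full row rank, \eqref{intertwine} holds, and the restriction $F$ of $A_\zeta$ to its invariant subspace $\ker M$ is Hurwitz. Its \emph{speed} is $\rho=\min\{-\re\lambda:\lambda\in\sigma(F)\}$.
\end{defn}

For the observer \eqref{filter}, $A_\zeta$ agrees with $I\otimes\mathcal{A}$ on $\ker M$. Hence every eigenvalue of $F$ is a root of $\Lambda$, and the designer can make $\rho$ as large as desired.

\subsection{Lifted and Spurious Equilibria}

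The \emph{ancillary game} consists of a stable extension and the costs \eqref{cost}. Its maps $\mathcal{R}_i^\zeta$, its equilibria and its VI flow are defined as above, with $(A_\zeta,B_\zeta,CM)$ in place of $(A,B,C)$. The \emph{lift} of a tuple $P$ is $M^TPM=(M^TP_1M,\dots,M^TP_NM)$.

\begin{defn}
An equilibrium $P$ of the ancillary game, with gain $K$, is \emph{spurious} if it is not a lift. The \emph{modes used} by $P$ are the eigenvalues, with multiplicity, of the observable part of the pair $(F,K|_{\ker M})$.
\end{defn}

\begin{lem}\label{lem:lift}
For every stable extension, the following hold.
\begin{enumerate}
\item $\mathcal{R}_i^\zeta(M^TPM)=M^T\mathcal{R}_i(P)M$. A tuple $P$ with gain $K$ is an equilibrium of the plant game if and only if its lift, whose gain is $KM$, is an equilibrium of the ancillary game.
\item For an equilibrium $P$ of the ancillary game with gain $K$, the unobservable subspace of $(F,K|_{\ker M})$ is
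\[
\mathcal{N}=\ker M\cap\ker P_1\cap\dots\cap\ker P_N.
\]
In particular, $P$ is spurious if and only if it uses at least one mode.
\end{enumerate}
\end{lem}
\begin{proof}
The identity in 1) follows from \eqref{intertwine}. The rest of 1) holds because $M$ has full row rank and $\sigma(A_\zeta+B_\zeta KM)=\sigma(A+BK)\cup\sigma(F)$.

A closed-loop trajectory that starts in the unobservable subspace has $u=0$ and $y=0$. It costs nothing, so its initial state lies in $\mathcal{N}$. Conversely, let $\xi\in\mathcal{N}$. Then $K\xi=0$, $MA_\zeta\xi=0$ and $P_iA_\zeta\xi=\mathcal{R}_i^\zeta(P)\xi=0$. Thus $\mathcal{N}$ is an $F$-invariant subspace of $\ker K$. Finally, $P$ is a lift exactly when $\mathcal{N}=\ker M$.
\end{proof}

\section{A Speed Bound for the Ancillary Game}\label{sec3}

By Lemma \ref{lem:lift}, the observer destroys no equilibrium. In this section, we give conditions under which it creates none. In the proofs we take $R_{jj}=I$. This is achieved by a change of each agent's input coordinates, which alters neither $\beta$ nor the matrices $P_i$. We write
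\[
Q_\zeta=M^TQM,\qquad D=B_\zeta R^{-1}B_\zeta^T.
\]

\subsection{The Modes Used by an Equilibrium}

We begin with a trace inequality. It says that the damping which an agent adds to the closed loop pays for the weight of its input.

\begin{lem}\label{lem:trace}
Let \eqref{envelope} hold. Suppose that $0\le P_i\le Z$ for all $i$, $Y\ge0$ and $Z+Y>0$. Let $K$ be the ancillary gain of $P$, let $A_c=A_\zeta+B_\zeta K$, and put
\[
W=A_c^TZ+ZA_c+K^TRK+A_\zeta^TY+YA_\zeta+YDY.
\]
Then
\begin{equation}\label{traceineq}
\tr\big[(Z+Y)^{-1}W\big]\le2\tr A_\zeta+\tr(DY).
\end{equation}
\end{lem}
\begin{proof}
Let $S=Z+Y$ and $E_j=P_jB_{\zeta j}R_j^{1/2}+YB_{\zeta j}R_j^{-1/2}$. Since $K_j=-B_{\zeta j}^TP_j$, expanding the products gives
\[
W=A_c^TS+SA_c+\sum_jE_jE_j^T.
\]
Write
\[
S^{-1/2}E_j=S^{-1/2}\begin{bmatrix}P_j^{1/2}&Y^{1/2}\end{bmatrix}
\begin{bmatrix}P_j^{1/2}B_{\zeta j}R_j^{1/2}\\ Y^{1/2}B_{\zeta j}R_j^{-1/2}\end{bmatrix}.
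\]
The product of the first two factors on the right has norm at most one, because $P_j+Y\le S$. Taking Frobenius norms and using $R_j\le2I$, we obtain
\[
\tr(S^{-1}E_jE_j^T)\le2\tr(B_{\zeta j}^TP_jB_{\zeta j})+\tr(R_j^{-1}B_{\zeta j}^TYB_{\zeta j}).
\]
On the other hand,
\[
\tr[S^{-1}(A_c^TS+SA_c)]=2\tr A_c=2\tr A_\zeta-2\sum_j\tr(B_{\zeta j}^TP_jB_{\zeta j}).
\]
Adding these relations proves \eqref{traceineq}.
\end{proof}

We also use the identity
\begin{equation}\label{traceid}
\tr\big[(U+V)^{-1}(UGU-VGV)\big]=\tr[G(U-V)],
\end{equation}
which follows from $UGU-VGV=(U+V)GU-VG(U+V)$. We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass1} and \ref{ass2}, consider any stable extension of \eqref{plant}. The modes $\lambda_1,\dots,\lambda_d$ used by any equilibrium of the ancillary game satisfy
\begin{equation}\label{budget}
\sum_{k=1}^d|\re\lambda_k|\le\beta.
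\end{equation}
In particular, if $\rho>\beta$, then $K\mapsto KM$ is a bijection from the equilibria of the plant game onto those of the ancillary game, and it preserves the cost of every agent.
\end{thm}
\begin{proof}
Let $P$ be an equilibrium with gain $K$. By Lemma \ref{lem:lift}, $\mathcal{N}$ is $A_\zeta$-invariant and is annihilated by $M$, $K$ and every $P_i$. Passing to the quotient by $\mathcal{N}$ gives a stable extension with an equilibrium that uses the same modes. We may therefore assume $\mathcal{N}=\{0\}$, and then
\begin{equation}\label{trquot}
\tr A_\zeta=\tr A-\sum_{k=1}^d|\re\lambda_k|.
\end{equation}

By Assumption \ref{ass1}, the equation $A\Sigma+\Sigma A^T+BR^{-1}B^T-\Sigma Q\Sigma=0$ has a solution $\Sigma>0$. Its inverse $X>0$ satisfies
\begin{equation}\label{dual}
A^TX+XA+XBR^{-1}B^TX=Q.
\end{equation}
Add \eqref{are} and \eqref{dual}, multiply by $(P^*+X)^{-1}$ and take the trace. By \eqref{traceid},
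\begin{equation}\label{betadual}
2\tr A+\tr(R^{-1}B^TXB)=2\beta.
\end{equation}

Let $Y=M^TXM$. By \eqref{intertwine} and \eqref{dual}, $A_\zeta^TY+YA_\zeta+YDY=Q_\zeta$. Since $A_c=A_\zeta+B_\zeta K$ is Hurwitz, we can define $Z$ by
\[
A_c^TZ+ZA_c+Q_\zeta+K^TRK=0.
\]
Comparing this equation with $\mathcal{R}_i^\zeta(P)=0$ and using \eqref{envelope} shows that $Z\ge P_i$ for all $i$. Hence $\ker(Z+Y)\subset\mathcal{N}=\{0\}$. Lemma \ref{lem:trace} now applies with $W=0$. Together with \eqref{trquot} and \eqref{betadual}, it gives
\[
0\le2\tr A_\zeta+\tr(R^{-1}B^TXB)=2\beta-2\sum_{k=1}^d|\re\lambda_k|.
\]
If $\rho>\beta$, this forces $d=0$, and the last assertion follows from Lemma \ref{lem:lift}.
\end{proof}

\begin{rem}
The bound does not depend on the order of the filters or on the way they are driven. It also restricts slow observers. An equilibrium uses at most $\beta/\rho$ modes, and it never uses a mode with real part less than $-\beta$.
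\end{rem}

\subsection{Value Iteration on the Ancillary System}

We next compare the VI flows of the two games. Let $P$ be an equilibrium of the plant game, and let $\mathcal{L}$ be the Jacobian of \eqref{flow} at $P$. With $R_{jj}=I$, define a linear map $\mathcal{T}$ on $(\mathbb{R}^n)^N$ by
\begin{equation}\label{Tmap}
(\mathcal{T}v)_i=A_c^Tv_i-\sum_{j\ne i}\Xi_{ij}B_j^Tv_j,\qquad \Xi_{ij}=P_iB_j+K_j^TR_{ij}.
\end{equation}
We let $\mathcal{T}$ act on tuples of matrices column by column. Differentiating \eqref{ric} and noting that $\Xi_{ii}=0$ gives $(\mathcal{L}\Delta)_i=(\mathcal{T}\Delta)_i+(\mathcal{T}\Delta)_i^T$.

\begin{lem}\label{lem:jac}
For every stable extension, the Jacobian of the ancillary VI flow at the lift of $P$ is block triangular. Its diagonal blocks are
\[
\mathcal{L},\qquad (V_i)_i\mapsto\big((\mathcal{T}V)_i+V_iF\big)_i,\qquad (U_i)_i\mapsto(F^TU_i+U_iF)_i.
\]
If Assumptions \ref{ass1} and \ref{ass2} hold, then $\re\nu\le\beta$ for every $\nu\in\sigma(\mathcal{T})$.
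\end{lem}
\begin{proof}
Choose coordinates in which $M=[I\ \ 0]$. At the lift, $\Xi_{ij}$ becomes $\col(\Xi_{ij},0)$, and
\[
A_\zeta+B_\zeta KM=\begin{bmatrix}A_c&0\\ *&F\end{bmatrix},\qquad
B_{\zeta j}=\begin{bmatrix}B_j\\ *\end{bmatrix}.
\]
Apply the Jacobian to $\Delta_i=\left[\begin{smallmatrix}\Delta_i^0&V_i\\V_i^T&U_i\end{smallmatrix}\right]$. The $(2,2)$ block of the result is $F^TU_i+U_iF$. The $(1,2)$ block is $(\mathcal{T}V)_i+V_iF$ plus terms in $U$. The $(1,1)$ block is $(\mathcal{L}\Delta^0)_i$ plus terms in $V$. This proves the first assertion.

For the second, let $\nu\in\sigma(\mathcal{T})$ have positive real part. The real and imaginary parts of an eigenvector give a real tuple $V\ne0$ and a real matrix $F_0$ of order one or two such that
\[
(\mathcal{T}V)_i+V_iF_0=0,\qquad i=1,\dots,N,
\]
where every eigenvalue of $F_0$ is $-\nu$ or $-\bar\nu$. Append the equation $\dot z=F_0z$ to the plant. On this stable extension, consider $P_i^e=\left[\begin{smallmatrix}P_i&V_i\\V_i^T&U_i\end{smallmatrix}\right]$. Its gains $[K_j\ \ {-B_j^TV_j}]$ do not depend on $U$. Its closed-loop matrix is block triangular with diagonal blocks $A_c$ and $F_0$, hence Hurwitz.

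The $(1,1)$ block of the $i$th Riccati equation is $\mathcal{R}_i(P)=0$, and the $(1,2)$ block is $(\mathcal{T}V)_i+V_iF_0=0$. The $(2,2)$ block is a Lyapunov equation for $U_i$, which is solvable because $F_0$ is Hurwitz. With this choice of $U$, the tuple $P^e$ is an equilibrium. It is spurious since $V\ne0$, so Theorem \ref{thm:main} gives $\re\nu\le\beta$.
\end{proof}

\begin{thm}\label{thm:vi}
Under Assumptions \ref{ass1} and \ref{ass2}, consider a stable extension with $\rho>\beta$. Let $P(\tau)$ be the solution of its VI flow from any initial value with $P_i(0)\ge0$ for all $i$.
\begin{enumerate}
\item $P(\tau)$ exists for all $\tau\ge0$, each $P_i(\tau)$ is positive semidefinite, and there is $c>0$ such that
\begin{equation}\label{forget}
\xi^TP_i(\tau)\xi\le c\,e^{2\beta\tau}\|e^{F\tau}\xi\|^2,\qquad \xi\in\ker M.
\end{equation}
The right side tends to zero exponentially.
\item Every accumulation point of $P(\tau)$ as $\tau\to\infty$ is a lift. If $P(\tau)$ converges and $(A,\sum_iC^TQ_iC)$ is detectable, then the limit is the lift of an equilibrium of the plant game.
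\item An equilibrium of the plant game is locally exponentially stable for \eqref{flow} if and only if its lift is locally exponentially stable for the ancillary VI flow.
\item Suppose that an equilibrium is globally asymptotically stable for \eqref{flow} on the positive semidefinite tuples. If $P(\tau)$ is bounded, then it converges to the lift of that equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1) is proved in Appendix \ref{app1}.

By \eqref{forget}, the components of an accumulation point are positive semidefinite and vanish on $\ker M$. The point is therefore a lift $M^TP^0M$ with $P_i^0\ge0$. If it is the limit of $P(\tau)$, then it is a rest point, and $\mathcal{R}_i(P^0)=0$ by Lemma \ref{lem:lift}. Let $K$ be the gain of $P^0$, and suppose that $(A+BK)v=\lambda v$ with $\re\lambda\ge0$. Each equation $\bar v^T\mathcal{R}_i(P^0)v=0$ is a sum of nonnegative terms, so $Kv=0$ and $Q_iCv=0$ for all $i$. Then $Av=\lambda v$, and detectability gives $v=0$. This proves 2).

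In Lemma \ref{lem:jac}, the third block is Hurwitz. The eigenvalues of the second block are the sums $\nu+\lambda$ with $\nu\in\sigma(\mathcal{T})$ and $\lambda\in\sigma(F)$, and their real parts are at most $\beta-\rho<0$. Hence the Jacobian at the lift is Hurwitz exactly when $\mathcal{L}$ is. This proves 3).

For 4), the $\omega$-limit set of $P(\tau)$ is nonempty, compact and invariant. By 2) and Lemma \ref{lem:lift}, it is the lift of a compact invariant set of \eqref{flow} consisting of positive semidefinite tuples. A globally asymptotically stable point attracts compact sets uniformly, so this set consists of that point alone.
\end{proof}

\subsection{Larger Cross Weights}

Assumption \ref{ass2} can be weakened at the price of a different bound.

\begin{thm}\label{thm:cross}
Let Assumption \ref{ass1} hold and let $N\ge2$. Suppose that $R_{ij}\le rR_{jj}$ for all $i\ne j$, where
\[
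1<r<\frac{2N-1}{N-1}.
\]
Put $\mu=(1+(N-1)r)/N<2$. Let $X>0$ solve \eqref{dual} with $R=\operatorname{blockdiag}(R_{11},\dots,R_{NN})$ and $Q=C^TQ_yC$, where $Q_y>0$ and $Q_y\ge Q_i$ for all $i$. Then the modes used by any equilibrium of any stable extension satisfy
\[
\sum_{k=1}^d|\re\lambda_k|\le\beta_r:=\tr A+\frac{\mu}{2-\mu}\tr(R^{-1}B^TXB).
\]
In particular, there is no spurious equilibrium when $\rho>\beta_r$.
\end{thm}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\subsection{Data-Driven Implementation}

The condition $\rho>\beta$ can be enforced without a model. By \cite{lin2025}, the LQR gain of \eqref{anc} for the weights $(Q_y,R)$ is $K_\zeta^*=K^*M$, whatever $\Lambda$ is. Hence \eqref{intertwine} gives
\begin{equation}\label{betadata}
\beta=-\tfrac12\tr(K_\zeta^*B_\zeta),
\end{equation}
where $K_\zeta^*$ is learned and $B_\zeta$ is known.

The ancillary VI flow can be evaluated with the regression of \cite{lin2025}. Given $P_i$, let $H_i=A_\zeta^TP_i+P_iA_\zeta+M^TC^TQ_iCM$. Along any trajectory of \eqref{anc},
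\begin{equation}\label{regress}
\int_{t_{l-1}}^{t_l}\zeta^TH_i\zeta\,dt
=\zeta^TP_i\zeta\Big|_{t_{l-1}}^{t_l}+\int_{t_{l-1}}^{t_l}\big(y^TQ_iy-2u^TB_\zeta^TP_i\zeta\big)dt.
\end{equation}
These equations determine $H_i$ if the matrices $\int_{t_{l-1}}^{t_l}\zeta\zeta^Tdt$ span the symmetric matrices. Then
\begin{equation}\label{datafield}
\mathcal{R}_i^\zeta(P)=H_i+P_iB_\zeta K+K^TB_\zeta^TP_i+\sum_jK_j^TR_{ij}K_j
\end{equation}
contains only known quantities. Algorithm \ref{alg} collects the steps.

\begin{algorithm}
\caption{Output-based VI with a sufficiently fast observer}\label{alg}
\begin{algorithmic}[1]
\State Choose $(Q_y,R)$ satisfying \eqref{envelope}, and any Hurwitz $\Lambda$.
\State Learn $K_\zeta^*$ by running the VI flow for one agent with the weights $(Q_y,R)$. Compute $\beta$ from \eqref{betadata}.
\State Choose a new $\Lambda$ whose roots have real parts less than $-\beta$, and filter the data again.
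\State Integrate $dP_i/d\tau=\mathcal{R}_i^\zeta(P)$ from any $P_i(0)\ge0$, using \eqref{regress} and \eqref{datafield}.
\State If $P(\tau)$ converges, return $u_i=-R_{ii}^{-1}B_{\zeta i}^TP_i(\infty)\zeta$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Theorems \ref{thm:main} and \ref{thm:vi} apply to Algorithm \ref{alg} when the data are exact, have $e=0$ and satisfy the spanning condition. For $p>1$ the filtered signals are redundant, and the regression should be carried out in a smaller space \cite{xie2026,chen2026}. The restriction of \eqref{anc} to its reachable subspace is again a stable extension, so both theorems apply to it.
\end{rem}

\section{Application}\label{sec4}

We now give three examples, all with the observer \eqref{filter}. They show that $\beta$ cannot be reduced by a constant factor, that VI can learn spurious equilibria, and that the cross weights must be restricted.

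The following observation is used in each example. Suppose that a surjective linear map $\zeta\mapsto(x,z)$, with $x=M\zeta$, carries \eqref{anc} onto a smaller system. Its kernel lies in $\ker M$, so \eqref{anc} is a stable extension of the smaller system. Every equilibrium of the smaller system therefore lifts to an equilibrium of \eqref{anc} that uses the same modes.

\subsection{Example 1: Sharpness of the Bound}

Let two agents share a scalar input channel:
\begin{equation}\label{shared}
\dot x=Ax+B_0(u_1+u_2),\qquad y=Cx,\qquad J_i=\int_0^\infty(q\|y\|^2+u_i^2)\,dt.
\end{equation}
Let $\beta(q)$ be given by \eqref{beta} with $Q_y=qI$ and $R=I$.

\begin{thm}\label{thm:sharp}
Let $(A,B_0,C)$ be any minimal single-input system such that $A$ is not Hurwitz and has no eigenvalue on the imaginary axis. For every $\delta\in(0,1)$, there is a Hurwitz $\Lambda$ of degree $n$ such that, for all sufficiently small $q>0$, the ancillary game of \eqref{shared} has an equilibrium that uses a real mode
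\[
\lambda<-(1-\delta)\beta(q).
\]
\end{thm}
\begin{proof}
Write $\chi(s)=\det(sI-A)$ and $C(sI-A)^{-1}B_0=\eta(s)/\chi(s)$. Factor $\chi=\chi_u\chi_s$ into its monic unstable and stable parts. Let $l\ge1$ be the degree of $\chi_u$, and let $h>0$ be the sum of its roots. The characteristic polynomial of $A+BK^*$ is the Hurwitz spectral factor of $\chi(s)\chi(-s)+2q\eta(-s)^T\eta(s)$. It tends to $\chi_u^\sharp\chi_s$ as $q\to0$, and therefore $\beta(q)\to h$.

\emph{Step 1: The observer.} Split the Hurwitz polynomial $\chi_u^\sharp$ by parity as $\chi_u^\sharp=f_1+hf_2$, where $f_1$ and $f_2$ are monic of degrees $l$ and $l-1$. Put $f_3=f_1-sf_2$, so that $\chi_u=(s-h)f_2+f_3$. By the Hermite--Biehler theorem \cite[Chap.~XV]{gantmacher1959}, the roots $s_k$ of $f_2$ are simple and lie on the imaginary axis, and
\[
\frac{f_3(s)}{f_2(s)}=\sum_{k=1}^{l-1}\frac{c_k}{s-s_k},\qquad c_k>0.
\]
Thus $f_2$ and $f_3$ have no common root, and $\re(f_3/f_2)\ge0$ for $\re s\ge0$ away from the $s_k$. Consequently, $(s+\gamma)f_2+\epsilon f_3$ is Hurwitz for all $\gamma,\epsilon>0$.

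Let $h_0=\max\{h/3,(1-\delta)h\}$, fix $\gamma\in(h_0,h)$, and define the Hurwitz polynomials
\[
\varphi=(s+\gamma)f_2+\epsilon f_3,\qquad
\psi=\Big(s+\frac{h-\gamma}{2}\Big)f_2+\frac{1+\epsilon}{2}f_3.
\]
They satisfy $\chi_u+\varphi=2\psi^\sharp$. At $\epsilon=0$, the number $-\gamma$ is a simple root of $\varphi$. Fix $\epsilon>0$ so small that $\varphi$ has a real root $\lambda<-h_0$. The roots of $\psi$ lie in $\mathbb{C}_-$ and add up to $-(h-\gamma)/2>-h/3$, so $\psi(\lambda)\ne0$.

Let $\Lambda$ be any monic Hurwitz multiple of $\varphi$ of degree $n$, and let $(F_0,g)$ be the companion pair of $\varphi$. Since $\varphi$ divides $\Lambda$, there is a linear function $z$ of $\zeta^1-\zeta^2$ such that
\[
\dot z=F_0z+g(u_1-u_2).
\]
The system with state $(x,z)$ is controllable, because $u_1+u_2$ and $u_1-u_2$ are independent. Hence $\zeta\mapsto(x,z)$ is onto, and it suffices to find an equilibrium of this system.

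\emph{Step 2: Two polynomial equations.} We seek monic Hurwitz polynomials $d_-$, $d_+$ and $\theta$, of degrees $l$, $n$ and $n$, such that
\begin{align}
\chi d_-+\varphi d_+&=2d_-^\sharp\theta,\label{poly1}\\
\theta(s)\theta(-s)+q\eta(-s)^T\eta(s)&=d_+(s)d_+(-s).\label{poly2}
\end{align}
These are $2n+l$ equations in $2n+l$ coefficients. At $q=0$, they are solved by $d_-=\psi$ and $d_+=\theta=\psi\chi_s$.

Let $(\tilde d_-,\tilde d_+,\tilde\theta)$ lie in the kernel of the Jacobian at this solution. By \eqref{poly2}, $f=\tilde d_+-\tilde\theta$ satisfies $f(s)d_+(-s)+f(-s)d_+(s)=0$. Since $d_+(s)$ and $d_+(-s)$ are coprime and $\deg f<n$, we get $f=0$. The linearization of \eqref{poly1} then becomes
\[
\chi_u\,(\chi_s\tilde d_--\tilde d_+)=2(-1)^l\,\tilde d_-(-s)\,\psi\chi_s.
\]
Since $\chi_u$ is coprime to $\psi\chi_s$ and $\deg\tilde d_-<l$, it follows that $\tilde d_-=0$ and then $\tilde d_+=0$. The implicit function theorem thus gives Hurwitz solutions for all small $q>0$, with $d_-(\lambda)\ne0$.

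\emph{Step 3: The equilibrium.} Define $K$ by $u_1+u_2=k_+x$ and $u_1-u_2=k_-z$, where $A+B_0k_+$ and $F_0+gk_-$ have characteristic polynomials $d_+$ and $d_-$. The closed-loop matrix $A_c$ is Hurwitz. We check optimality in the frequency domain, following the idea of \cite{kalman1964}.

Let $\hat B=[\hat B_1\ \hat B_2]$ be the input matrix of the $(x,z)$ system, and let $P_1$ be the cost matrix of agent 1 under $K$. Add a signal $v\in\mathbb{R}^2$ to the feedback, and let $T(s)$ be the transfer matrix from $v$ to $\col(\sqrt q\,y,u_1)$. By the Lyapunov equation for $P_1$, the strictly proper stable part of the first row of $T(-s)^TT(s)$ is
\begin{equation}\label{stablepart}
(K_1+\hat B_1^TP_1)(sI-A_c)^{-1}\hat B.
\end{equation}
From the zero state, $u_1+u_2=(\chi/d_+)(v_1+v_2)$ and $u_1-u_2=(\varphi/d_-)(v_1-v_2)$. Hence, by \eqref{poly1},
\[
T\begin{bmatrix}1\\0\end{bmatrix}=\begin{bmatrix}\sqrt q\,\eta/d_+\\ d_-^\sharp\theta/(d_-d_+)\end{bmatrix},\qquad
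T\begin{bmatrix}1\\-1\end{bmatrix}=\begin{bmatrix}0\\ \varphi/d_-\end{bmatrix}.
\]
By \eqref{poly2}, the first row of $T(-s)^TT(s)$ maps $\col(1,0)$ to $1$. It maps $\col(1,-1)$ to
\[
(-1)^l\frac{\theta(-s)\varphi(s)}{d_-(-s)d_+(-s)}.
\]
Neither function has a pole in $\mathbb{C}_-$, so \eqref{stablepart} vanishes. Controllability gives $K_1=-\hat B_1^TP_1$. The same holds for agent 2, by exchanging the agents and replacing $z$ with $-z$. Thus $K$ is an equilibrium.

Finally, $\lambda$ is a pole of $1-k_-(sI-F_0)^{-1}g=d_-/\varphi$, so $K$ uses the mode $\lambda$. Since $\lambda<-(1-\delta)h$ and $\beta(q)\to h$, the claim follows.
\end{proof}

\begin{rem}
For $n=1$ we have $\Lambda(s)=s-\lambda$ and $\rho=-\lambda$. Hence the condition $\rho>\beta$ in Theorem \ref{thm:main} cannot be replaced by $\rho>(1-\delta)\beta$ for any $\delta>0$.
\end{rem}

\subsection{Example 2: Value Iteration Learns to Collude}

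Consider \eqref{shared} with $\dot x=ax+u_1+u_2$, $y=x$, $a>0$ and $\Lambda(s)=s+\rho$. Here $M=[1\ \ 1\ \ a+\rho]$, so $(x,\zeta^1,\zeta^2)$ are coordinates for \eqref{anc}.

\begin{thm}\label{thm:attract}
In this game, let $0<\rho<(7-4\sqrt3)a$. For all sufficiently small $q>0$, there is a nonempty open set of positive definite initial values from which the ancillary VI flow converges to spurious equilibria. From every state with $x\ne0$ and $\zeta^1=\zeta^2=0$, these equilibria give a smaller total cost $J_1+J_2$ than every equilibrium of the plant game.
\end{thm}
\begin{proof}
Rescale time and the inputs so that $a-\rho=1$, and put $c=(a+\rho)/2$. Then $a=c+\frac12$ and $\rho=c-\frac12$, and the hypothesis becomes $\frac12<c<1/\sqrt3$. For $\vartheta$ near $1$, let $z=\zeta^1-\vartheta\zeta^2$. The pair $(x,z)$ is the state of a second-order system.

First take $q=0$ and $\vartheta=1$. In the coordinates $\xi=\frac12\col(x+z,x-z)$, this system and one of its equilibria are
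\[
\dot\xi=\begin{bmatrix}1/2&c\\c&1/2\end{bmatrix}\xi+u,\qquad
P_1=\begin{bmatrix}1&c\\c&c^2\end{bmatrix},\qquad
P_2=\begin{bmatrix}c^2&c\\c&1\end{bmatrix}.
\]
Indeed, $A_c=-\frac12I$ and $P_i=K_i^TK_i$. The gains depend on $z$ because $c\ne1$. For perturbations
$\Delta_1=\left[\begin{smallmatrix}f_1&g_1\\g_1&h_1\end{smallmatrix}\right]$ and
$\Delta_2=\left[\begin{smallmatrix}h_2&g_2\\g_2&f_2\end{smallmatrix}\right]$,
the linearized flow is, with $\{i,j\}=\{1,2\}$,
\[
\frac{df_i}{d\tau}=-f_i-2cg_j,\qquad
\frac{dg_i}{d\tau}=-g_i-cf_j-c^2g_j,\qquad
\frac{dh_i}{d\tau}=-h_i-2c^2f_j.
\]
The pairs $(f_1\pm f_2,g_1\pm g_2)$ obey linear systems with trace $-2\mp c^2<0$ and determinant $1\pm c^2-2c^2>0$. Hence this Jacobian is Hurwitz.

Now apply Lemma \ref{lem:jac} with the second-order system as the plant and $F=-\rho$. We have $\Xi_{12}=\col(c,c^2)$ and $\Xi_{21}=\col(c^2,c)$. The map $\mathcal{T}+\frac12I$ has rank two, and its nonzero eigenvalues are $\pm c$. Thus $\sigma(\mathcal{T})=\{\rho,-a,-\frac12,-\frac12\}$. At the lifted equilibrium, the Jacobian of the twelve-dimensional ancillary flow therefore has one zero eigenvalue and eleven eigenvalues in $\mathbb{C}_-$.

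By the implicit function theorem, the equilibrium of the second-order system continues smoothly to small $q>0$ and to $\vartheta$ near $1$. It remains stabilizing and still depends on $z$. For fixed $q$, its lifts form a smooth curve $P(\vartheta)$ of spurious equilibria of \eqref{anc}. Differentiating $P_1(\vartheta)\col(0,\vartheta,1)=0$ gives
\[
P_1'(\vartheta)\col(0,\vartheta,1)=-P_1(\vartheta)\col(0,1,0)\ne0,
\]
so the curve is regular. By continuity, the Jacobian at $P(1)$ still has eleven eigenvalues in $\mathbb{C}_-$. The twelfth is zero, with eigenvector $P'(1)$.

We now use the principle of linearized stability for manifolds of rest points \cite{pruss2009}. Suppose that, at a point of a smooth regular curve of rest points, the Jacobian has a simple zero eigenvalue and all other eigenvalues in $\mathbb{C}_-$. The principle states that this point is stable, and that all solutions starting near it converge to points of the curve. Since $P_i(1)\ge0$, every neighborhood of $P(1)$ contains an open set of positive definite pairs. This proves the first assertion.

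At $q=0$ and $\vartheta=1$, the total cost from $z=0$ is $\frac12(1+c)^2x^2$. This is less than $\frac43ax^2$, because $3c^2-2c-1<0$. The strict inequality persists for nearby $q$ and $\vartheta$. On the other hand, let $(p_1,p_2)$ be an equilibrium of the plant game, and put $p_0=p_1+p_2>a$. Adding its two Riccati equations gives
\[
0=2(a-p_0)p_0+2q+p_1^2+p_2^2\ge2ap_0-\tfrac32p_0^2.
\]
Hence its total cost is $p_0x^2\ge\frac43ax^2$.
\end{proof}

\subsection{Example 3: Large Cross Weights}

\begin{prop}\label{prop:cross}
Let $N\ge2$ and $r>(2N-1)/(N-1)$. There is a game with a stable first-order plant, $R_{ii}=1$ and $R_{ij}=r$ for $i\ne j$, whose ancillary game has a spurious equilibrium for every $\Lambda(s)=s+\rho$ with $\rho>0$.
\end{prop}
\begin{proof}
Put $\kappa=(N-1)r-2N+1>0$. Take $\dot x=-x+\sum_iu_i$, $y=x$ and $Q_i=1/\kappa$. The output filter $z=\zeta^{N+1}$ obeys $\dot z=x-\rho z$. Let $\hat A=\left[\begin{smallmatrix}-1&0\\1&-\rho\end{smallmatrix}\right]$ and $e_1=\col(1,0)$. If all $P_i$ equal one matrix $\Pi$, the Riccati equations of the $(x,z)$ system reduce to
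\[
\hat A^T\Pi+\Pi\hat A+\kappa^{-1}e_1e_1^T+\kappa\Pi e_1e_1^T\Pi=0.
\]
Substitution shows that a solution is
\[
\Pi=\frac1\kappa\begin{bmatrix}2\rho+1&-2\rho^2\\-2\rho^2&2\rho^3\end{bmatrix}.
\]
The closed-loop matrix $\hat A-Ne_1e_1^T\Pi$ has negative trace and determinant $\rho(1+N/\kappa)>0$. Thus we have an equilibrium, and its gains depend on $z$.
\end{proof}

\section{Conclusions}\label{sec5}

For one agent, the poles of a model-free observer do not affect the solution of the ancillary problem. For several agents they can. For controllable and observable plants with $R_{ij}\le2R_{jj}$, we have bounded the total decay rate of the observer modes used by any linear equilibrium by one LQR quantity $\beta$. An observer faster than $\beta$ preserves the equilibria and their local exponential stability under the VI flow, and $\beta$ is available from the learned LQR gain. The bound cannot be reduced by a constant factor, although a particular game may tolerate a slower observer. The boundary case $r=(2N-1)/(N-1)$ of Theorem \ref{thm:cross} is not settled here. Neither are the effects of measurement noise and of inputs that are hidden from other agents.

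\appendices
\section{A Comparison Estimate for the VI Flow}\label{app1}

We prove part 1) of Theorem \ref{thm:vi}. Comparison with a single Riccati equation was used for coupled Nash equations, under additional conditions, in \cite{freiling1996}. Here the comparison is made through determinants.

Consider the solution on its maximal interval of existence, with gain $K(\tau)$ and closed-loop matrix $A_c(\tau)$. Choose $Z_0>0$ with $Z_0\ge P_i(0)$ for all $i$. Define $Z$ and $\bar P$ by $Z(0)=\bar P(0)=Z_0$ and
\begin{align*}
\frac{dZ}{d\tau}&=A_c^TZ+ZA_c+Q_\zeta+K^TRK,\\
\frac{d\bar P}{d\tau}&=A_\zeta^T\bar P+\bar PA_\zeta+Q_\zeta-\bar PD\bar P.
\end{align*}
The matrix $\bar P(\tau)$ is the optimal LQR cost matrix for the horizon $\tau$ and the terminal weight $Z_0$. It exists and is positive definite for all $\tau\ge0$.

Each of $P_i$, $Z-P_i$ and $Z-\bar P$ solves an equation $dU/d\tau=A_c^TU+UA_c+G$ with $U(0)\ge0$ and $G\ge0$. For $Z-P_i$ this follows from \eqref{envelope}. For $Z-\bar P$ we have $G=(K+R^{-1}B_\zeta^T\bar P)^TR(K+R^{-1}B_\zeta^T\bar P)$. Therefore
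\begin{equation}\label{order}
0\le P_i\le Z,\qquad 0<\bar P\le Z.
\end{equation}

Fix $\tau_1$ in the interval of existence, and let $Y$ solve
\[
\frac{dY}{d\tau}=A_\zeta^TY+YA_\zeta+YDY-Q_\zeta,\qquad Y(\tau_1)=0.
\]
In reversed time this is the LQR Riccati equation of $(-A_\zeta,B_\zeta)$. Hence $Y$ exists and is positive semidefinite on $[0,\tau_1]$. The derivative of $Z+Y$ is the matrix $W$ of Lemma \ref{lem:trace}. That lemma and \eqref{traceid} give, respectively,
\begin{align*}
\frac{d}{d\tau}\log\det(Z+Y)&\le2\tr A_\zeta+\tr(DY),\\
\frac{d}{d\tau}\log\det(\bar P+Y)&=2\tr A_\zeta+\tr(DY)-\tr(D\bar P).
\end{align*}
Subtracting and integrating over $[0,\tau_1]$, we obtain
\[
\det\big(\bar P(\tau_1)^{-1}Z(\tau_1)\big)\le\exp\int_0^{\tau_1}\tr(D\bar P)\,d\tau.
\]
By \eqref{order}, every eigenvalue of $\bar P^{-1}Z$ is at least one, so none exceeds the determinant. Hence
\begin{equation}\label{compare}
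0\le P_i(\tau_1)\le\exp\Big(\int_0^{\tau_1}\tr(D\bar P)\,d\tau\Big)\bar P(\tau_1).
\end{equation}
This bound excludes finite escape.

Finally, $A_*=A_\zeta+B_\zeta K^*M$ is Hurwitz. Using the input $u=K^*M\zeta$ in the finite-horizon problem gives
\[
\bar P(\tau)\le M^TP^*M+e^{A_*^T\tau}Z_0e^{A_*\tau}.
\]
Since $\tr(DM^TP^*M)=2\beta$, the integral in \eqref{compare} is at most $2\beta\tau_1$ plus a constant independent of $\tau_1$. For $\xi\in\ker M$ we have $M\xi=0$ and $e^{A_*\tau}\xi=e^{F\tau}\xi$. Thus \eqref{compare} implies \eqref{forget}.\hfill$\square$

\section{The Extension to Larger Cross Weights}\label{app2}

To prove Theorem \ref{thm:cross}, we replace the single multiplier $(Z+Y)^{-1}$ of Lemma \ref{lem:trace} by one multiplier for each agent. The multipliers come from a scaling equation of the kind used for $M$-estimators of scatter \cite{maronna1976}.

\begin{lem}\label{lem:mult}
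Let $r>1$ and $\mu=(1+(N-1)r)/N$. Let $S_1,\dots,S_N\ge0$ satisfy $\sum_iS_i>0$. Then there are $G_1,\dots,G_N\ge0$ such that $\sum_iG_iS_i=I$ and, with $\Gamma_j=G_j+r\sum_{i\ne j}G_i$, every eigenvalue of $\Gamma_jS_j$ is at most $\mu$.
\end{lem}
\begin{proof}
Put $w(t)=\max\{rt-\mu,0\}/(r-1)$ and $f(t)=\int_0^tw(s)s^{-1}ds$. The function $f$ is $C^1$, vanishes for $t\le\mu/r$, and grows linearly. Since $\sum_iS_i>0$, the function
\[
\Phi(T)=\sum_i\tr f(T^TS_iT)-\log\det(T^TT)
\]
tends to infinity as $T$ becomes unbounded or singular. Let $T$ be a minimizer, and put $X_i=T^TS_iT$. Differentiating $\Phi(Te^{tE})$ at $t=0$ for all symmetric $E$ gives $\sum_iw(X_i)=I$. Define $G_i=Tf'(X_i)T^T\ge0$. Then
\[
\sum_iG_iS_i=T\Big(\sum_iw(X_i)\Big)T^{-1}=I.
\]

We have $f'=\phi\circ w$, where $\phi(v)=rv/(\mu+(r-1)v)$ is concave for $v\ge0$ and $\phi(1/N)=1/N$. Bounding $\phi$ by its tangent at $1/N$ gives
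\[
\sum_if'(X_i)\le I+\phi'(1/N)\Big(\sum_iw(X_i)-I\Big)=I.
\]
Hence $T^{-1}\Gamma_jT^{-T}\le rI-(r-1)f'(X_j)$, and so
\[
X_j^{1/2}T^{-1}\Gamma_jT^{-T}X_j^{1/2}\le rX_j-(r-1)w(X_j)\le\mu I.
\]
The matrix on the left has the same eigenvalues as $\Gamma_jS_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
Let $P$ be an equilibrium. As before, we may assume $R_{jj}=I$ and $\mathcal{N}=\{0\}$, so that $R=I$ and \eqref{trquot} holds. Put $Y=M^TXM$ and $S_i=P_i+Y$. Then $\sum_iS_i>0$. Let $G_i$ and $\Gamma_j$ be given by Lemma \ref{lem:mult}, and note that $G=\sum_iG_i$ satisfies $0\le G\le\Gamma_j$. Define
\[
U_j=P_jB_{\zeta j},\qquad V_j=YB_{\zeta j},\qquad
\alpha_j=\tr(B_{\zeta j}^TP_jB_{\zeta j}),\qquad \gamma_j=\tr(B_j^TXB_j).
\]
Let $r_{ii}=1$, and let $r_{ij}=r$ for $i\ne j$. From $\mathcal{R}_i^\zeta(P)=0$, \eqref{dual} and the bounds on the weights,
\[
-(A_c^TS_i+S_iA_c)\le\sum_j\big(r_{ij}U_jU_j^T+U_jV_j^T+V_jU_j^T+V_jV_j^T\big).
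\]
Multiply by $G_i$, take the trace and sum over $i$. Since $\sum_iG_iS_i=I$,
\[
-2\tr A_c\le\sum_j\big[\tr(U_j^T\Gamma_jU_j)+2\tr(U_j^TGV_j)+\tr(V_j^TGV_j)\big].
\]
Both $P_j$ and $Y$ are at most $S_j$. Lemma \ref{lem:mult} therefore gives $P_j^{1/2}\Gamma_jP_j^{1/2}\le\mu I$ and $Y^{1/2}\Gamma_jY^{1/2}\le\mu I$. Hence $\tr(U_j^T\Gamma_jU_j)\le\mu\alpha_j$ and $\tr(V_j^T\Gamma_jV_j)\le\mu\gamma_j$. By the Cauchy--Schwarz inequality and $\mu<2$,
\[
-2\tr A_c\le\mu\sum_j\big(\sqrt{\alpha_j}+\sqrt{\gamma_j}\big)^2
\le2\sum_j\alpha_j+\frac{2\mu}{2-\mu}\sum_j\gamma_j.
\]
By \eqref{trquot}, the left side equals $-2\tr A+2\sum_k|\re\lambda_k|+2\sum_j\alpha_j$. Rearranging gives the bound, and the last assertion follows from Lemma \ref{lem:lift}.
\end{proof}

\end{document}
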